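# Covariate selection with Bayesian regression tree ensembles: why global–local shrinkage fails, and a prior that succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse varying-coefficient models are fitted largely to learn which covariates matter. `sparseVCBART` attempts this by giving each coefficient its own tree ensemble and horseshoe scale, and its covariate-selection consistency was left open. We show that, under the prior as implemented, it selects null covariates. When a null covariate has any fixed non-zero correlation with a covariate whose effect varies, its ensemble generically absorbs part of the approximation error. The spurious effect is of the order of the nonparametric estimation rate, and its local scale diverges. Adding a spike at zero does not help: the posterior probability of the true support tends to zero. We then construct a forest prior that is compatible under marginalization of covariates. With more covariates and modifiers than observations, unknown smoothness and unknown covariance, its posterior contracts at a near-minimax rate and concentrates on the true support. It detects constant effects of the optimal order $\sqrt{\log N/N}$, however rough the other coefficients are.

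## 1 Introduction

In a varying-coefficient model (VCM; Hastie and Tibshirani, 1993), the effects of $p$ covariates depend on $R$ effect modifiers: $\mathbb E[Y\mid X,Z]=\beta_0(Z)+\sum_{j=1}^p\beta_j(Z)X_j$. Deshpande et al. (2024) gave each $\beta_j$ a BART prior (Chipman et al., 2010). Ghosh, Bhogale and Deshpande (2025; henceforth GBD) added a horseshoe scale to each ensemble, so that null coefficients can be switched off. They recommend selecting covariates by thresholding the local scales, and they list covariate-selection consistency as an open problem.

Existing Bayesian theory does not settle this problem. Contraction rates for tree-based VCMs (GBD; Ghosh and Deshpande, 2026) bound the total error and do not say which coefficients carry it. Shang and Li (2014) prove selection consistency for additive models, with a prescribed range of basis dimensions and signals above the nonparametric noise level. Jiang and Tokdar (2021) prove it for adaptive Gaussian process regression, with independent covariates and fixed signals. Liu et al. (2021) study the selection of splitting variables in a single forest.

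We give two answers. Let $r_N$ be the nonparametric rate of the roughest coefficient.

- **`sparseVCBART` selects null covariates (Theorem 2).** Under correlation, some null covariate contributes at least $\delta r_N$ to the fit, and its local scale diverges polynomially. This happens already for $\beta_1(z)=z_1$ and the covariance $0.5^{|j-k|}$ of GBD's simulations. Up to a logarithm, the spurious effect is as large as the total error (Theorem 1).
- **A compatible forest prior selects exactly the right covariates (Theorem 3).** It keeps the near-minimax rate and detects constant effects of order $\sqrt{\log N/N}$.

The failure comes from the local scale itself. An active ensemble needs a comparatively large scale, so each fine leaf pays an Occam penalty of order $\log N$, and the ensemble stops growing while its residual is still detectable. A null ensemble can tune its scale to that residual and pay only $\log\log N$ per leaf. Any fixed correlation then makes fitting the residual worthwhile.

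This is related to regularization-induced confounding (Hahn et al., 2020) and to the false positives caused by misspecified bases (Rossell et al., 2024). Here, however, the covariates are independent of the modifiers, and the posterior estimates the truth at a near-optimal rate.

## 2 Proposed Model

We observe $(x_i,z_i,y_i)$ for $i=1,\dots,N$, with $z_i\in[0,1]^R$ and $x_{i0}=1$. The data follow
$$y_i=\sum_{j=0}^p\beta_j^*(z_i)x_{ij}+\sigma_*\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1).\tag{1}$$
The true support is $S_0=\{j\ge1:\beta^*_j\not\equiv0\}$, and $d_0=|S_0|$.

### 2.1 Global–Local Priors

**Decision tree prior.** An *ensemble* is a sum of a fixed number $M$ of regression trees. A node at depth $d$ splits with probability $0.95(1+d)^{-2}$. Splitting variables are drawn from a vector $\theta\sim\mathrm{Dirichlet}(\eta/R,\dots,\eta/R)$, where $\eta/(\eta+R)\sim\mathrm{Beta}(1,0.5)$ (Linero, 2018). Each ensemble has its own $(\theta,\eta)$. Cutpoints are uniform on the interval available at the node.

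**Jump prior.** Each $\beta_j$ is an ensemble with independent $\mathcal N(0,s_j^2)$ leaf values, where
$$s_j^2=\frac{\tau^2\lambda_j^2\bar s^2}{\bar s^2+\tau^2\lambda_j^2}.$$
The slab variance $\bar s^2$ and the noise variance $\sigma^2$ have fixed inverse-gamma priors. We consider two priors on the remaining scales, with deterministic hyperparameters and a fixed constant $\kappa\geq1$.

- **(HS)** Independently, $\lambda_j\sim\mathcal C^+(0,1)$ and $\tau\sim\mathcal C^+(0,\tau_0)$, with $N^{-\kappa}\le\tau_0\le N^\kappa$. This is `sparseVCBART` as specified in Section 2 of GBD.
- **(SS)** $\tau=1$, and each $\lambda_j$ with $j\ge1$ is independently $\mathcal C^+(0,1)$ with probability $w\in[N^{-\kappa},1/p]$ and zero otherwise. The intercept keeps $\lambda_0\sim\mathcal C^+(0,1)$.

### 2.2 A Compatible Forest Prior

Fix an upper bound $L\ge d_0$ and put $q=L+2$. Let $g=(g_1,\dots,g_q)^\top$, where $g_1\equiv1$ and the other entries are independent ensembles with $\mathcal N(0,1)$ leaves. Let $\sigma$ be uniform on a compact interval of $(0,\infty)$ that has $\sigma_*$ in its interior. For $S\subset\{1,\dots,p\}$, write $x_{iS}=(x_{ij})_{j\in S\cup\{0\}}$. We introduce latent vectors $u_i\in\mathbb R^q$ and model
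$$y_i\sim\mathcal N\big(u_i^\top g(z_i),\sigma^2\big).$$

- **(CF)** Let $\rho=p^{-1}N^{-q-1}$, and let $\phi$ be the Gaussian density. For $|S|\le L$, $W\in\mathbb R^{q\times(|S|+1)}$ and positive definite $\Psi\in\mathbb R^{q\times q}$, the prior density of $(S,W,\Psi,u_1,\dots,u_N)$ is proportional to
$$\rho^{|S|}\prod_{i=1}^N\phi(u_i;Wx_{iS},\Psi)\,e^{-|u_i|^2/(2N)}.\tag{2}$$

Thus the $u_i$ follow a linear regression on the selected covariates with a flat prior, which the last factor makes proper for large $N$.

Put $B=(I+\Psi/N)^{-1}$ and $\hat\Sigma_S=N^{-1}\sum_ix_{iS}x_{iS}^\top$. Integrating out the $u_i$ gives a Gaussian VCM with
$$(\beta_j(z))_{j\in S\cup\{0\}}=W^\top Bg(z),\qquad \sigma_i^2=\sigma^2+g(z_i)^\top B\Psi g(z_i),$$
and all other coefficients equal to zero. Its unnormalized prior density is
$$\rho^{|S|}(\det B)^{N/2}\exp\{-\tfrac12\operatorname{tr}(W^\top BW\hat\Sigma_S)\}.\tag{3}$$

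The point of the construction is that averaging over a Gaussian covariate gives another member of the same family. The predictable part of the covariate moves into $W$, and the rest moves into $\Psi$. The ingredients are borrowed from shared forests (Linero et al., 2020), the $g$-prior (Zellner, 1986) and compatible priors (Dawid and Lauritzen, 2001).

## 3 Theoretical Results

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2([0,1]^R)$ norm, and $\|\cdot\|_N$ for the empirical $L_2$ norm. A statement holds *with high probability* (w.h.p.) if its expected posterior probability under (1) tends to one. We assume the following.

- **(A1)** The observations are i.i.d. The vectors $(x_{i1},\dots,x_{ip})\sim\mathcal N_p(0,\Sigma)$ and $z_i\sim\mathrm{Unif}[0,1]^R$ and the error $\epsilon_i$ are independent. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Also $2\le p\le N^\kappa$ and $R\le N^\kappa$.
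- **(A2)** $d_0$, $\sigma_*$ and $\gamma\in(0,1]$ are fixed. Each $\beta^*_k$ is a sum of at most $M$ components. Each component depends on some $m\geq1$ modifiers and has $\alpha$-Hölder norm at most $\kappa$, where $m\gamma\le\alpha\le1$.

None of the priors uses $\Sigma$ or $\gamma$. Define
$$r_N=(\log N/N)^{\gamma/(2\gamma+1)}.$$
For $\gamma=\alpha/m$, this is the minimax rate $N^{-\alpha/(2\alpha+m)}$ up to a logarithm.

### 3.1 Posterior contraction

**Theorem 1.** *Under (A1)–(A2) and either (HS) or (SS), w.h.p.*
$$\Big\|\sum_{j=0}^pX_j(\beta_j-\beta_j^*)\Big\|_N\le r_N\log N\qquad\text{and}\qquad\big\||\beta-\beta^*|\wedge1\big\|\le r_N\log N.$$
*Under (HS) with $p\ge N$, also $\tau\le N^{-1/2}$ w.h.p.*

We prove Theorem 1 in Section S1.2. We cannot use GBD's contraction theorem in its place. That theorem concerns a modified prior and $R=o(\log N)$. Moreover, its k-d regularity condition fails for a small box around any design point. Its eigenvalue condition fails on sets of two or more covariates, as one sees by taking the array entries orthogonal to $x_i$.

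### 3.2 False selection under global–local shrinkage

A lower bound requires a truth that is not easier than (A2) suggests. We use a self-similarity condition in the spirit of Giné and Nickl (2010).

Fix $m$ modifiers and a level $l$. Cutting each of these modifiers into $2^l$ equal intervals divides $[0,1]^R$ into $J=2^{lm}$ *cells*. Let $\psi(z)$ be the product of $m$ signs, one for each modifier, recording whether it lies in the upper or lower half of its interval. The *orbit* $O(z)$ consists of the $2^m$ points obtained by flipping the $(l+1)$th binary digit of any subset of these modifiers. Define the mixed difference
$$\Delta F(z)=2^{-m}\sum_{z'\in O(z)}\psi(z')F(z').$$

**Definition 1.** A function $F$ is *$\gamma$-rough* if, for some set of modifiers and some $c,C>0$, the following holds for all large $l$. We have $|\Delta F|\le CJ^{-\gamma}$ everywhere, and the average of $\psi F$ has modulus at least $cJ^{-\gamma}$ on at least $cJ$ cells.

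Every Lipschitz function with a non-constant $C^1$ main effect is $1$-rough. For $\alpha<1$, the $\alpha$-Hölder function
$$F(z)=\sum_{n\ge0}2^{-n\alpha}\prod_{\nu\le m}\sin(2^{n+1}\pi z_\nu)$$
is $(\alpha/m)$-rough, because $|\int\psi F|=(2/\pi)^m2^{-l\alpha}$.

- **(A3)** There is a null covariate $j$ with the following properties.
  1. The truth and $(\Sigma_{jk})_{k\in S_0}$ do not depend on $N$, and $h=\sum_{k\in S_0}\Sigma_{jk}\beta_k^*$ is $\gamma$-rough.
  2. If $\gamma\le1/2$, each $\beta_k^*$ with $k\in S_0$ and $\Sigma_{jk}\ne0$ is also $\gamma$-rough.
  3. There is a set $G\ni j$ of null covariates with $\sum_{j'\in G}|\Sigma_{jj'}|\le\kappa$ and $\sum_{j'\notin G\cup S_0}\Sigma_{jj'}^2\le(\log N)^{-3}$.

Note that $h(z)=\operatorname{Cov}(X_j,Y\mid Z=z)$. For fixed additive $C^1$ coefficients, the roughness requirement says only that this covariance is not constant. If $X_j$ is uncorrelated with the other nulls, we may take $G=\{j\}$. If $\Sigma_{jk}=0.5^{|j-k|}$, we may take the $O(\log\log N)$ nulls nearest to $j$.

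**Theorem 2.** *Assume (A1)–(A3). Use (HS) with $p\ge N$, or (SS). There is $\delta>0$ such that, w.h.p., some null covariate $j'\in G$ satisfies*
$$\|X_{j'}\beta_{j'}\|_N\ge\delta r_N\qquad\text{and}\qquad Ns_{j'}^2\ge(Nr_N^2)^{1/3}.$$
*Under (HS), it also satisfies $\lambda_{j'}\ge(Nr_N^2)^{1/6}$. Under (SS), the posterior probability of the true support tends to zero in probability.*

We prove Theorem 2 in Section S1.3. When $G=\{j\}$, the posterior median of $\lambda_j$ diverges under (HS), so GBD's thresholding rule selects $X_j$. The weight $Ns_j^2/(\sigma^2+Ns_j^2)$ tends to one, so the usual horseshoe rule (Carvalho et al., 2010) also selects it.

GBD's Theorem 4 concludes that null local scales vanish, under the assumption that $\tau$ stays away from zero. By Theorem 1, the implemented prior violates this assumption when $p\ge N$.

### 3.3 Covariate selection consistency

**Theorem 3.** *Under (A1)–(A2) and (CF), w.h.p. $\||\beta-\beta^*|\wedge1\|\le r_N\log N$. Moreover, there is a constant $C_*$ with the following property. Suppose that every $k\in S_0$ satisfies at least one of*
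$$\text{(i)}\ \ \|\beta_k^*\|\ge C_*r_N\log N,\qquad\text{(ii)}\ \ \Big|\int\beta_k^*\Big|\ge\max\Big\{C_*\sqrt{\frac{\log N}{N}},\ \frac{\|\beta_k^*\|_\infty}{\kappa}\Big\}.$$
*Then $\Pi(S=S_0\mid\text{data})\to1$ in probability.*

We prove Theorem 3 in Section S1.4. Fixed non-zero functions satisfy (i), so (CF) is selection consistent in every setting of Theorem 2.

Condition (ii) covers weak constant effects, and its order does not depend on $\gamma$. For $p\ge N$, this order cannot be improved even in linear regression (Wainwright, 2009). In contrast, thresholding based on a contraction rate only guarantees detection of effects larger than $r_N$.

## 4 Discussion

A local scale lets an ensemble vanish, but it also makes that ensemble a cheap way to fit what the others leave behind. The compatible prior removes this incentive, because adding a covariate adds no trees. Its bound on false inclusions, (S9) below, holds in finite samples and for any distribution of $Y$ given $(X_{S_0},Z)$.

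Our results assume a bounded number of active covariates and Gaussian covariates that are independent of the modifiers. Theorem 2 concerns the default splitting probabilities, not the exponentially decaying ones of Ročková and Saha (2019) used in GBD's theory. We have not studied computation under (CF) or the selection of modifiers for individual coefficients.

# Supplementary Materials

## S1 Proofs

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. Put
$$K=(N/\log N)^{1/(2\gamma+1)},\qquad H=\lceil K(\log N)^{3/2}\rceil.$$
Then $r_N=K^{-\gamma}$, $Nr_N^2=K\log N$ and $H\le N^{1-c}$.

Let $\vartheta$ be the full parameter, with the $u_i$ integrated out under (CF), and let $e=\beta-\beta^*$. Let $f,f^*\in\mathbb R^N$ be the model and true mean vectors. Define
$$\epsilon_i=(y_i-f_i^*)/\sigma_*,\qquad \epsilon_i'=(y_i-f_i)/\sigma_i,$$
where $\sigma_i=\sigma$ under (HS) and (SS). We write $X_jb$ for the vector $(x_{ij}b(z_i))_i$.

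### S1.1 Prior mass and a change of measure

A *dyadic tree* halves each of a bounded set of modifiers $l$ times, in cyclic order. A stump is a special case.

**Lemma S1.** *Fix $M$ dyadic trees with $n\le N$ leaves in total, and fix $0<\varrho\le1/4$. With prior probability at least $N^{-C}(c\varrho/\log^2N)^n$, an ensemble has the same shapes and splitting variables, and every cutpoint in a tree of level $l$ is within $\varrho2^{-l}$ of its dyadic value.*

*Proof.* The depths are $O(\log N)$, so the shapes have probability at least $(c/\log^2N)^n$.

We have $\eta\in[1,2]$ with probability at least $c/R$. Suppose the splitting variables have positive counts $n_1,\dots,n_m$, with sum $n'$. Given such an $\eta$, the Pólya urn formula bounds their probability below by
$$\frac{R^{-m}\prod_\nu(n_\nu-1)!}{(n'+1)!}\ge N^{-C}m^{-n'}.$$

A node that makes the $i$th halving of a modifier has an available interval of length at most $2^{2-i}$. Its cutpoint is therefore acceptable with probability at least $\varrho2^{i-l-1}$. There are at most $n2^{i-l}$ such nodes in a tree, so the product of these probabilities is at least $(c\varrho)^n$. ∎

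Under (CF), we work on the event $\mathcal X$ that every $\hat\Sigma_S$ with $|S|\le2L$ has eigenvalues in $[1/(2\kappa),2\kappa]$. A union bound shows that its probability tends to one.

Integrating (3) over $W$ leaves a constant multiple of
$$\rho^{|S|}(\det\hat\Sigma_S)^{-q/2}\det(I+\Psi/N)^{-(N-|S|-1)/2}.$$
Since $p\rho\to0$, the normalizing constant of (3) is bounded above and below on $\mathcal X$. If $\|\Psi\|_{\rm op}>N$, then $\det B\le1/2$. Otherwise $B\succeq I/2$, and $W$ has Gaussian tails. Hence
$$\Pi\big(\|\Psi\|_{\rm op}>N\ \text{or}\ \|W\|_F>\sqrt N\big)\le e^{-cN}.\tag{S1}$$

We compare two joint laws of the data and $\vartheta$.

- Under $\mathbb P$, the data follow (1) and $\vartheta$ is drawn from the posterior. Here $\epsilon$ is standard normal and independent of the design.
- Under $\mathbb Q$, the design follows (A1), $\vartheta$ is drawn from the prior, and $y$ is drawn from the model. Here $\epsilon'$ is standard normal and independent of the design and $\vartheta$.

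Thus "w.h.p." means with $\mathbb P$-probability tending to one. The next lemma is the remaining-mass argument of Ghosal et al. (2000) and Castillo (2008), applied to events that also involve the data.

**Lemma S2.** *For each of the three priors, there is $C_0$ such that $\mathbb P(E)\le o(1)+e^{C_0K\log N}\mathbb Q(E)$, uniformly over events $E$.*

*Proof.* We first show that the set
$$\mathcal A=\Big\{\sup_z|e(z)|\le Cr_N,\ \max_i|\sigma_i-\sigma_*|\le C/N\Big\}$$
has prior mass at least $e^{-CK\log N}$.

Give each Hölder component a dyadic tree with $\asymp K$ leaves, and apply Lemma S1 with $\varrho=1/4$. Require each leaf value to be within $1/N$ of a value of its component on that leaf. Unused trees are stumps with values within $1/N$ of zero. The resulting uniform error is $O(r_N)$. If the leaf scale is of order one, all this has probability at least $e^{-CK\log N}$.

The remaining parameters cost a factor $N^{-C}$.

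- Under (HS), take $\bar s\in[1,2]$ and $\tau\asymp N^{-3\kappa-3}$. Take $\tau\lambda_k\in[1,2]$ for $k\in S_0\cup\{0\}$, and $\lambda_j\le p$ for the nulls. The nulls then have $\mathbb E\sum_j\|\beta_j\|_\infty^2\le Cp^3\tau^2=o(r_N^2)$, and Markov's inequality applies.
- Under (SS), make the same choices for $\bar s$ and the $\lambda_k$, and set the null scales to zero.
- Under (CF), take $S=S_0$ and $\|\Psi\|_{\rm op}\le N^{-2}$. Take $W$ within $N^{-2}$ of a zero–one matrix that assigns a different ensemble to each $k\in S_0\cup\{0\}$. Unused ensembles approximate zero.

In each case, take $|\sigma-\sigma_*|\le1/N$.

Average the log-likelihood ratio over the prior restricted to $\mathcal A$. Under the truth, this average has mean at least $-CNr_N^2$ and variance at most $CNr_N^2$; for (CF), we condition on a design in $\mathcal X$. By Jensen's and Chebyshev's inequalities, the marginal likelihood is w.h.p. at least $e^{-C_0K\log N}$ times the true likelihood. On that event, $d\mathbb P/d\mathbb Q\le e^{C_0K\log N}$. ∎

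We call $E$ *negligible* if $\mathbb Q(E)\le e^{-2C_0K\log N}$. A union of polynomially many negligible events has $\mathbb P$-probability tending to zero. Any event with $\mathbb Q$-probability at most $e^{-cH}$ is negligible.

Let $n_j$ be the number of leaves of ensemble $j$. Write the sum of its squared leaf values as $s_j^2\chi_j$, where $\chi_j\mid n_j\sim\chi^2_{n_j}$. Below the root, the branching process is dominated by a subcritical one with bounded offspring. Hence $n_j+\chi_j$ has an exponential moment. These variables are i.i.d. and independent of the scales. Therefore, w.h.p.,
$$\max_j(n_j+\chi_j)\le H,\qquad|\epsilon'|^2=N(1+o(1)).\tag{S2}$$
We will also use that $\|\beta_j\|_\infty^2\le Ms_j^2\chi_j$, and that $|y|^2+\max_j|X_j|^2\le CN$ w.h.p.

**Lemma S3.** *Fix $v:[0,1]^R\to\mathbb R^{p+1}$ and $t>0$, and let $D=\||v|\wedge t\|$. Then*
$$\Pr\Big(\sum_i\min\{(x_i^\top v(z_i))^2,t^2\}\le cND^2\Big)\le e^{-cND^2/t^2}.$$

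*Proof.* Given $z_i$, the variable $x_i^\top v(z_i)$ is Gaussian with second moment at least $|v(z_i)|^2/\kappa$. By the Paley–Zygmund inequality, each summand has mean at least $2cD^2$. The summands lie in $[0,t^2]$, so Chernoff's bound applies. ∎

### S1.2 Proof of Theorem 1

**A crude bound.** For large $C'$, Anderson's inequality shows that $\{\sigma>C',\ |y|^2\le CN\}$ is negligible. Hence $\sigma\le C'$ w.h.p. We have the identity
$$f-f^*=\sigma_*\epsilon-\sigma\epsilon',\tag{S3}$$
so $|f-f^*|^2\le CN$ w.h.p.

**Ensembles with small scales.** Let $\Lambda_0$ be a large integer. Call an ensemble *leading* if it is the intercept or has one of the $\Lambda_0H$ largest local scales. Let $\beta^{\rm rest}$ collect the other ensembles, and let $f^{\rm rest}$ be their contribution to $f$. We claim that, w.h.p.,
$$|f^{\rm rest}|\le\tfrac12|f-f^*|.\tag{S4}$$
This is trivial if $p\le\Lambda_0H$. Under (SS), having more than $H$ non-zero scales is negligible, so again $f^{\rm rest}=0$.

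It remains to treat (HS) with $p>\Lambda_0H$. For $t\ge1$, the half-Cauchy tail at $t$ lies between $1/(2t)$ and $1/t$. Binomial tail bounds show that, outside a negligible event, the decreasing order statistics satisfy
$$\lambda_{(H)}\ge\frac p{4H},\qquad\lambda_{(i)}\le\frac{3p}i\quad\text{for all }i\ge H.$$

Among the $H$ ensembles with the largest scales, let $T$ index those whose first tree is a stump, and let $\mu_T$ be the stump values. Outside a negligible event, $|T|\ge H/40$. Under $\mathbb Q$, we have $|X_T\mu_T|^2\sim(\mu_T^\top\Sigma_{TT}\mu_T)\chi_N^2$ given $\mu_T$. So, for small $c$, the event
$$|X_T\mu_T|^2\le cNH\min\{\bar s^2,\tau^2p^2/H^2\}$$
is negligible. By Anderson's inequality, applied conditionally on the design and all parameters except $\mu_T$, the same is true with $f-f^*$ in place of $X_T\mu_T$.

Since $\bar s^{-2}$ has a gamma prior, $H\bar s^2\ge(\log N)^{1/4}$ w.h.p. The crude bound then shows that the minimum is not $\bar s^2$. Thus, w.h.p.,
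$$|f-f^*|^2\ge cN\tau^2p^2/H.\tag{S5}$$

On the other hand, Bernstein's inequality for the $\chi_j$ gives, outside a negligible event,
$$\sup_z|\beta^{\rm rest}(z)|^2\le9M\tau^2p^2\sum_{i>\Lambda_0H}\frac{\chi_{(i)}}{i^2}\le\frac{C\tau^2p^2}{\Lambda_0H}.$$
Here $\chi_{(i)}$ belongs to the ensemble with local scale $\lambda_{(i)}$. Also, $|f^{\rm rest}|^2\le CN\sup_z|\beta^{\rm rest}(z)|^2$ except with $\mathbb Q$-probability $e^{-N}$. The constants do not depend on $\Lambda_0$, so (S4) follows for large $\Lambda_0$.

**Projection.** Let $V$ be the span of $f^*$ and the vectors $X_j1_A$, where $A$ ranges over the leaves of each leading ensemble $j$. W.h.p. there are at most $CH$ such leaves. Given the design, there are then at most $e^{CH\log N}$ possible spaces $V$.

A union bound under $\mathbb P$ gives $|P_V\epsilon|^2\le CH\log N$ w.h.p. A chi-square bound under $\mathbb Q$ gives the same for $\epsilon'$. Since $(I-P_V)(f-f^*)=(I-P_V)f^{\rm rest}$, (S3) and (S4) yield
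$$|f-f^*|^2\le CH\log N\le CNr_N^2(\log N)^{3/2}.$$
This proves the first bound. Lemma S3 with $t=1$ gives the second. Finally, (S5) gives $\tau\le CH\sqrt{\log N/N}/p\le N^{-1/2}$ when $p\ge N$. ∎

By (S2) and (S3), we also have $\sigma=\sigma_*+o(1)$ w.h.p.

### S1.3 Proof of Theorem 2

We first check that a null ensemble can change its scale at little cost.

**Lemma S4.** *W.h.p., $(\tau,\bar s)$ is such that $\Pi(s_j\in[t,2t]\mid\tau,\bar s)\ge N^{-C}$ whenever $1/N\le t\le\min\{1,\bar s/2\}$.*

*Proof.* If $\tau\lambda_j\in[3t/2,2t]$, then $s_j\in[t,2t]$. This settles (SS). For (HS), Theorem 1 gives $\tau\le1$, so it suffices to show that $\tau\ge N^{-C}$ w.h.p.

Put $t_k=\tau\lambda_k$ and $t_*=N^{-\kappa-2}$. Integrate out the leaf values, and condition on the data, the trees, $\sigma$, $\bar s$ and all the $t_k\vee t_*$. The ensembles with $t_k\le t_*$ add a matrix of trace at most $CpNt_*^2$ to the covariance of $y$. When $|y|^2\le CN$ and $\sigma\ge\sigma_*/2$, they change the log-likelihood by $o(1)$. Up to bounded factors, the conditional posterior density of $\tau$ is therefore proportional to
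$$\frac1{1+\tau^2/\tau_0^2}\prod_{t_k>t_*}\frac\tau{\tau^2+t_k^2}\prod_{t_k\le t_*}\Pr(\lambda\le t_*/\tau).$$
On $(0,t_*/(2p+2)]$, the middle factor is non-decreasing and the other two lie in $[1/2,1]$. The lowest fraction $1/N$ of this interval thus has probability at most $C/N$. ∎

Let $S_1=\{k\in S_0:\Sigma_{jk}\ne0\}$. We use one geometric fact. For a box $A$, the function $\Delta1_A$ takes values in $\{0,\pm2^{-m}\}$ and vanishes almost everywhere outside $2^m$ cells. Indeed, it factorizes over coordinates, and each of the $m$ differences vanishes unless its dyadic interval contains an endpoint of the corresponding side of $A$.

**Step 1: Active scales are large.** We show that, for some $\zeta_0>0$, w.h.p.
$$s_k\ge r_NK^{\zeta_0}\qquad\text{for all }k\in S_1.\tag{S6}$$
Theorem 1 gives $\|\beta_k\|_\infty\ge c$, so $s_k^2\ge c/H$ by (S2). This proves (S6) when $\gamma>1/2$.

Now let $\gamma\le1/2$, so that $\beta_k^*$ is $\gamma$-rough. There is $c_1>0$ such that every linear combination $F$ of at most $n$ box indicators, $n\geq 1$, satisfies
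$$\operatorname{vol}\{|\beta_k^*-F|\ge c_1n^{-\gamma}\}\ge c_1.\tag{S7}$$
To see this, take $J\asymp n$ so large that $\Delta F$ vanishes on half of the $cJ$ cells in Definition 1. On a fixed fraction of each of these cells, $|\Delta\beta_k^*|\ge cJ^{-\gamma}/2$. Each such orbit contains a point where $|\beta_k^*-F|\ge cJ^{-\gamma}/2$.

Fix an integer $i_*>2M/c_1$. Put $\zeta_i=\zeta_0(2/\gamma)^i$ and $a_i=r_NK^{\zeta_i}$, with $\zeta_0$ so small that $\zeta_{i_*}\le1/2$. Each point lies in $M$ leaves. So, for some $i<i_*$, the leaves whose values have modulus in $(a_i,a_{i+1}]$ cover a volume less than $c_1/2$.

Let $F$ be the part of $\beta_k$ formed by the leaves whose values exceed $a_{i+1}$ in modulus. By Theorem 1, $|e_k|\le a_i$ outside a set of volume $o(1)$. Hence $|\beta_k^*-F|\le(M+1)a_i$ outside a set of volume less than $c_1$.

If (S6) fails, then (S2) shows that $F$ has at most $n=HK^{2\zeta_0-2\zeta_{i+1}}$ terms. But
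$$n^{-\gamma}\ge r_NK^{2\zeta_i}/\log^2N\gg a_i,$$
which contradicts (S7).

**Step 2: Active ensembles leave many cells unresolved.** From now on, use the $m$ modifiers that make $h$ rough, and let $c_2$ be its lower constant in Definition 1. Choose $J\in[\Lambda K,2^m\Lambda K]$, where $\Lambda$ is a large constant. Put
$$\zeta=\min\Big\{\frac{\zeta_0}{5\cdot4^mM},\frac\gamma2\Big\},\qquad\bar r=r_NK^\zeta\le1.$$

Given the trees, $\Delta\beta_k(z)$ is a linear form in the leaf values. Say that $k$ *resolves the point $z$* if this form is not identically zero and $|\Delta e_k(z)|\le\bar r$. Say that $k$ *resolves a cell* if it resolves at least a fraction $K^{-2\zeta}$ of its points.

Fix $n$ cells, and draw one independent uniform point from each. Each of the resulting forms involves at most $2^mM$ leaves, and each leaf occurs in at most $2^m$ forms. If all the forms are non-zero, we can greedily choose at least $n/(4^mM)$ of them with disjoint supports. These are independent Gaussians with standard deviation at least $2^{-m}s_k$. Each falls in a given interval of length $2\bar r$ with probability at most $2^m\bar r/s_k$.

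If $k$ resolves all $n$ cells, it resolves all $n$ points with probability at least $K^{-2\zeta n}$. Therefore
$$\Pi\big(k\text{ resolves all }n\text{ cells},\ s_k\ge r_NK^{\zeta_0}\big)\le K^{2\zeta n}\big(2^mK^{\zeta-\zeta_0}\big)^{n/(4^mM)}\le K^{-\zeta n}.$$
Take $n=\lceil c_2J/(2d_0)\rceil$, and sum over the at most $2^J$ sets of cells. For large $\Lambda$, the resulting event is negligible.

Let $\mathcal I$ be the set of cells that no $k\in S_1$ resolves and on which the average of $\psi h$ has modulus at least $c_2J^{-\gamma}$. W.h.p., $|\mathcal I|\ge c_2J/2$. Define
$$b=\sum_{I\in\mathcal I}\operatorname{sign}\Big(\int_I\psi h\Big)\,\psi1_I.$$
Then $b$ depends only on $\vartheta$, $|b|\le1$, and w.h.p. $\int bh\ge c_3r_N$ for a constant $c_3>0$.

**Step 3: The residual is correlated with $X_jb$.** Let
$$E_\delta=\Big\{\max_{j'\in G}\|X_{j'}\beta_{j'}\|_N\le\delta r_N\Big\}.$$
We show that, for small $\delta$, w.h.p. on $E_\delta$,
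$$\langle f^*-f,X_jb\rangle\ge\tfrac12c_3Nr_N.\tag{S8}$$

Let $\mathcal Z$ consist of the points $z$ in the support of $b$ such that no $k\in S_1$ resolves $z$, and $|e|\le\bar r$ on $O(z)$. This set is a union of orbits. By Theorem 1 and the definition of $\mathcal I$, the remainder $\mathcal Z'$ of the support has volume at most $K^{-\zeta}$ w.h.p.

Under $\mathbb Q$, given $\vartheta$, the variables $x_{ij}b(z_i)1_{\mathcal Z}(z_i)(f_i^*-f_i)$ are i.i.d. with mean
$$-\sum_{k\ge1}\Sigma_{jk}\int_{\mathcal Z}be_k.$$
We split this sum into three parts.

- *Active covariates.* On $\mathcal Z$, we have $|\Delta e_k|\le\bar r$. Since no point of $\mathcal Z$ is resolved, $\Delta\beta_k=0$ there for $k\in S_1$. As $b\psi$ is constant on orbits, these terms contribute
$$\int_{\mathcal Z}b\psi\,\Delta h=\int bh+O(r_NK^{-\zeta}).$$
- *Nulls in $G$.* Apply Lemma S3 with $t=\bar r$. Its exceptional probability is at most $\exp(-c\delta^2NK^{-2\zeta})$, which is negligible because $NK^{-2\zeta}\gg K\log N$. So, w.h.p. on $E_\delta$, $\||\beta_{j'}|\wedge\bar r\|\le C\delta r_N$ for all $j'\in G$. These terms contribute at most $C\delta r_N$ in modulus.
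- *Other nulls.* By the Cauchy–Schwarz inequality, these terms contribute at most $(\log N)^{-3/2}\||e|\wedge1\|=o(r_N)$ in modulus.

For small $\delta$, the mean is thus at least $3c_3r_N/4$. The variables have sub-exponential norm $O(\bar r)$. By Bernstein's inequality, their sum is at least $2c_3Nr_N/3$ outside a negligible event.

Bernstein's inequality also gives $\sum_ix_{ij}^21_{\mathcal Z'}(z_i)\le CNK^{-\zeta}$ w.h.p. So the observations in $\mathcal Z'$ contribute at most
$$|f-f^*|\,(CNK^{-\zeta})^{1/2}=o(Nr_N)$$
in modulus. This proves (S8).

**Step 4: Ensemble $j$ can fit this residual cheaply.** Put $t=c_4r_N$ and $\varrho=(\log N)^{-4}$. Define a law $\pi_b$ on ensembles $\beta_j'$ as follows.

Draw the trees from the prior conditioned on the event of Lemma S1, for one dyadic tree of level $l+1$ and $M-1$ stumps. Draw each leaf value uniformly within $\varrho t$ of its target. The targets are the values of $tb$ on the corresponding dyadic boxes, and zero for the stumps.

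By (S6), $\bar s\gg t$. When $s_j\in[t,2t]$, the prior density of each of these leaf values is at least $c/t$. Lemmas S1 and S4 therefore give, as an inequality between measures,
$$\Pi(\beta_j\in\cdot\mid\tau,\bar s)\ge e^{-CK\log\log N}\,\pi_b(\cdot).$$

Put $v=X_j\beta_j$ and $v'=X_j\beta_j'$. Replacing $\beta_j$ by $\beta_j'$ changes $\sigma^2$ times the log-likelihood by
$$\langle f^*-f,v'\rangle+\sigma_*\langle\epsilon,v'\rangle-\sigma\langle\epsilon',v\rangle-\tfrac12|v'-v|^2.$$
W.h.p. on $E_\delta$, the four terms are bounded as follows.

1. We have $|\beta_j'-tb|\le M\varrho t+2t1_{\mathcal B}$, where $\mathcal B$ is a fixed union of strips of volume $O(\varrho)$. Hence $|v'-tX_jb|\le Ct\sqrt{N\varrho}$. By Theorem 1 and (S8), the first term is at least $(c_3c_4/2-o(1))Nr_N^2$.
2. There are at most $3^J$ possible functions $b$. By a union bound under $\mathbb P$, the $\pi_b$-average of the second term is $O(t\sqrt{NJ})=o(Nr_N^2)$.
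3. Outside a negligible event, $|\langle\epsilon',v\rangle|\le C\sqrt{K\log N}\,|v|\le C\delta Nr_N^2$.
4. We have $|v'-v|^2\le C(c_4^2+\delta^2)Nr_N^2$.

Choose $c_4$ small, and then $\delta$ small. The $\pi_b$-average gain in log-likelihood is then at least $cK\log N$.

Now condition on the data and on every parameter that is not specific to ensemble $j$. By Jensen's inequality, at every point of $E_\delta$ where the preceding bounds hold, the conditional normalizing constant exceeds the likelihood by a factor of at least
$$\exp(cK\log N-CK\log\log N).$$
The conditional posterior probability of all such points is at most the reciprocal of this factor. Hence $\mathbb P(E_\delta)\to0$.

**Step 5: The scale is large.** Put $U=(Nr_N^2)^{1/3}$ and fix $j'$. Condition on the data and on all parameters except $\lambda_{j'}$ and the leaf values $\mu$ of ensemble $j'$. Write $X_{j'}\beta_{j'}=D\mu$, and let $\tilde y$ be the partial residual.

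For $s=s_{j'}$, put $A_s=s^2DD^\top/\sigma^2$, so that $\operatorname{tr}A_s\le CNs^2$. Given $s$, the vector $D\mu$ is Gaussian with mean $A_s(I+A_s)^{-1}\tilde y$ and covariance at most $\sigma^2A_s$.

Suppose that $Ns^2\le U$. If the mean has norm at most $\delta\sqrt Nr_N/2$, then $|D\mu|\ge\delta\sqrt Nr_N$ has conditional probability at most $2e^{-cU^2}$.

Otherwise, compare $s$ with any $s'\in[2\sqrt{U/N},4\sqrt{U/N}]$. Corresponding eigenvalues of $A_s$ and $A_{s'}$ satisfy $a\le CU$ and $a'\ge2a$. Hence
$$\frac1{1+a}-\frac1{1+a'}\ge\frac a{2(1+a)^2}\ge\frac cU\Big(\frac a{1+a}\Big)^2.$$
The log marginal likelihood at $s'$ therefore exceeds that at $s$ by at least
$$cNr_N^2/U-\operatorname{tr}A_{s'}\ge cU^2.$$
By Lemma S4, all such $s$ together have conditional probability at most $N^Ce^{-cU^2}$.

A union bound over $j'$ shows that, w.h.p., $\|X_{j'}\beta_{j'}\|_N\ge\delta r_N$ implies $Ns_{j'}^2\ge U$. Under (HS), $\lambda_{j'}\ge s_{j'}/\tau\ge\sqrt U$. Under (SS), Step 4 shows that some null coefficient is non-zero w.h.p. ∎

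### S1.4 Proof of Theorem 3

**Contraction.** Let $\mathcal F$ be the set on which $\|\Psi\|_{\rm op}\le N$, $\|W\|_F\le\sqrt N$, and every ensemble has $n_j+\chi_j\le H$. By (S1) and (S2), $\vartheta\in\mathcal F$ w.h.p.

Given the design, let $d_N$ be the root average squared Hellinger distance between the laws of the $y_i$. There are at most $e^{CH\log N}$ choices of support and of assignments of observations to leaves. For each choice, the means and variances are polynomially Lipschitz functions of $O(H)$ polynomially bounded parameters, and the variances are bounded below. Hence $\mathcal F$ has a $1/N$-net of size $e^{CH\log N}$.

We use Lemma 2 of Ghosal and van der Vaart (2007). For a point at $d_N$-distance $d$ from the truth, it provides a test of the truth against the ball of radius $d/18$ around that point, with both errors at most $e^{-cNd^2}$. Combining these tests over the net and applying Lemma S2 gives, w.h.p.,
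$$d_N(\vartheta,\vartheta^*)\le r_N(\log N)^{0.9}.$$
By the formula for the Hellinger distance between Gaussians,
$$\sum_i\min\{1,(f_i-f_i^*)^2+(\sigma_i-\sigma_*)^2\}\le CNr_N^2(\log N)^{1.8}.$$
On $\mathcal X$, the prior restricted to $\mathcal F$ is at most $N^C$ times a probability measure that does not depend on the design. Lemma S3 therefore applies and gives the stated rate.

We record a consequence for the scores $a_i=(y_i-f_i)/\sigma_i^2$. Let $\mathcal J$ be the set of indices whose summand above exceeds $r_N$. It is determined by $\vartheta$ and the design, and $|\mathcal J|\le Nr_N\log^2N$ w.h.p.

Outside $\mathcal J$, we have $|a_i-\epsilon_i/\sigma_*|\le C\sqrt{r_N}(1+|\epsilon_i|)$. On $\mathcal J$, w.h.p. $\sum\epsilon_i^2\le3|\mathcal J|\log N$. A chi-square bound under $\mathbb Q$ gives $\sum_{\mathcal J}(\epsilon_i')^2\le C(|\mathcal J|+H)$ w.h.p. Since $a_i=\epsilon_i'/\sigma_i$, we conclude that $|a-\epsilon/\sigma_*|^2=o(N)$ w.h.p.

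**Supersets of the truth.** For $|S|\le2L$, let $w_S$ be the integral of (2) times the likelihood over all parameters other than $S$. For $|S|\le L$, the posterior probability of $S$ is proportional to $w_S$. Larger sets serve only as a device in the proof. Let $w_S^\circ$ be the same integral with the entries of $W$ restricted to $[-N/2,N/2]$.

Let $S=S_0\cup T$, with $T$ disjoint from $S_0$. Following the model-X approach (Candès et al., 2018; Grünwald et al., 2024), we condition on $\mathcal D=(y_i,z_i,x_{iS_0})_{i\le N}$ and average over the null covariates.

Write $(x_{ij})_{j\in T}=\Gamma x_{iS_0}+\xi_i$. The $\xi_i\sim\mathcal N(0,\Sigma_{T\mid S_0})$ are independent of each other and of $\mathcal D$. They enter the integrand only through the densities $\phi$ in (2), and
$$\mathbb E[\phi(u_i;Wx_{iS},\Psi)\mid\mathcal D]=\phi\big(u_i;(W_{S_0}+W_T\Gamma)x_{iS_0},\ \Psi+W_T\Sigma_{T\mid S_0}W_T^\top\big).$$
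For fixed $W_T$, this is a translation of $(W_{S_0},\Psi)$ that maps the parameter space into itself. The matrix $W_T$ ranges over a set of volume $N^{q|T|}$. By Tonelli's theorem,
$$\mathbb E[w_S^\circ\mid\mathcal D]\le(\rho N^q)^{|T|}w_{S_0}.$$
Summing over $T$ gives
$$\mathbb E\Big[\sum_{S\supsetneq S_0}\frac{w_S^\circ}{w_{S_0}}\Big]\le\sum_{n\ge1}(p\rho N^q)^n\le\frac2N.\tag{S9}$$
Since $\vartheta\in\mathcal F$ w.h.p., the posterior probability of $\{S\supsetneq S_0\}$ tends to zero.

**Sets that omit an active covariate.** For large $C_*$, contraction shows that w.h.p. $S$ contains every $k$ satisfying (i). It remains to treat sets $S$ that omit some $k$ satisfying (ii) but not (i).

Fix such a pair $(S,k)$. By symmetry, assume that $\bar b=\int\beta_k^*>0$. Then $\|\beta_k^*\|_\infty\le\kappa\bar b\le\kappa\|\beta_k^*\|\to0$.

Put $S'=S\cup S_0$. Let $\xi_i=\omega^\top x_{iS'}$ be the residual from the population regression of $x_{ik}$ on the other covariates in $S'$. Its variance $v$ lies in $[1/\kappa,\kappa]$. Also $|\omega|\le\kappa$, so $|\xi|^2\le CN$ on $\mathcal X$.

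Now let $\mathcal D'=(y_i,z_i,x_{i,S'\setminus\{k\}})_{i\le N}$. The variables $\tilde\epsilon_i=\sigma_*\epsilon_i+\beta_k^*(z_i)\xi_i$ are $\mathcal D'$-measurable. For a small constant $\delta'$, let $w_S'$ be the part of $w_S$ that comes from
$$\{\vartheta\in\mathcal F:\ |a-\tilde\epsilon/\sigma_*^2|\le\delta'\sqrt N\}.$$
By the bound on the scores, the discarded parts have total posterior probability tending to zero.

If $w_S'>0$, let $\bar a$ be the posterior mean of $a$ on the retained part. It is $\mathcal D'$-measurable, because neither (3) nor the likelihood of model $S$ involves $X_k$.

Given $\mathcal D'$, the $\xi_i$ are independent Gaussians with variances at most $v$ and means
$$\bar\xi_i=\frac{v\beta_k^*(z_i)\tilde\epsilon_i}{\sigma_*^2+v\beta_k^*(z_i)^2}.$$
We have $\mathbb E[\bar\xi_i\tilde\epsilon_i]=v\bar b$ and $|\bar\xi_i|\le C\bar b|\tilde\epsilon_i|$. By Bernstein's inequality, except with probability $e^{-cN}$,
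$$\langle\bar\xi,\tilde\epsilon\rangle\ge Nv\bar b/2,\qquad|\tilde\epsilon|\le C\sqrt N,\qquad|\bar\xi|\le C\bar b\sqrt N.$$
There are polynomially many pairs $(S,k)$. Thus, w.h.p., all of them also satisfy $|\langle\xi-\bar\xi,\bar a\rangle|\le C\sqrt{N\log N}$. For small $\delta'$ and large $C_*$, it follows that
$$\langle\xi,\bar a\rangle\ge cN\bar b.$$

Adding $t\xi$ to the mean vector raises the log-likelihood by at least $t\langle\xi,a\rangle-CNt^2$. Take $t$ to be a small constant multiple of $\bar b$. The average gain on the retained part is then at least $cN\bar b^2$.

This shift is available in model $S'$. Append to $W$ new columns $W^+$ with entries in $[0,N^{-2}]$, and set
$$W'=(W,W^+)+tB^{-1}(1,0,\dots,0)^\top\omega^\top.$$
For fixed $\Psi$, this map is a translation, and the entries of $W'$ lie in $[-N/2,N/2]$. Since $g_1\equiv1$, it adds $t\xi$ to the mean. The columns $W^+$ add a further vector of norm $O(1/N)$, which changes the log-likelihood by $o(1)$. On $\mathcal F$, the exponent in (3) changes by at most $C(1+\bar b\sqrt N)$.

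By Jensen's inequality, for large $C_*$,
$$w_{S'}^\circ\ge(\rho N^{-2q})^{d_0}\exp\{cN\bar b^2-C(1+\bar b\sqrt N)\}\,w_S'\ge Nw_S'.$$
Each $S'$ arises from at most $2^{d_0}$ sets $S$. By (S9), w.h.p.,
$$\sum_Sw_S'\le\frac{2^{d_0}}N\sum_{S'\supseteq S_0}w_{S'}^\circ\le\frac{2^{d_0+1}}N\,w_{S_0}.$$
So the sets that omit an active covariate also have posterior probability tending to zero, and $S=S_0$ w.h.p. ∎
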